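\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Imag}{\operatorname{Im}}

\begin{document}
\title{Optimal Power Allocation for Linear Estimation of Lowpass WSS Random Processes Tends to Nyquist Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An observer spends energy $PT$ on noisy measurements of a wide-sense stationary (WSS) random process in a window of length $T$. It chooses the times and powers freely, so as to minimize the mean squared error of the linear estimate over the window. Suppose that the spectral density is positive almost everywhere on $[-W,W]$ and zero elsewhere, and that the autocorrelation function is square integrable or follows Jakes' model. We prove that, at every fixed signal-to-noise ratio, the unique optimal allocation consists of $2WT+o(T)$ isolated samples. All but a vanishing fraction of them have spacing close to $1/(2W)$ and energy close to $P/(2W)$. Under a peak power constraint, the optimum tends in the same sense to a rectangular pulse train at the Nyquist rate. On a fixed sampling grid, the optimal powers tend to equality on average if the rate lies in $[2W,4W)$, and do not if it exceeds $4W$.
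\end{abstract}

\section{Introduction}
Wireless receivers and sensors track random processes through measurements whose accuracy is bought with energy. For a process bandlimited to $[-W,W]$, a standard design takes isolated samples, spaces them equally, sets their rate near the Nyquist rate $2W$, and gives them equal power. This is how pilot symbol assisted modulation (PSAM) measures a fading channel \cite{cavers,tong}. Bash, Goeckel and Towsley \cite{bgt} examined the last of these choices. Given equally-spaced samples meeting the Nyquist criterion, they showed that equal power asymptotically attains the smallest mean squared error (MSE).

Here we assume none of these choices. The observer may distribute its energy over the window in any way, continuously or in samples, and pays nothing for the number of samples. The limiting MSE cannot tell us what it should do, because Nyquist sampling, oversampling and continuous observation all have the same limit. Nevertheless, each finite window has a unique optimal allocation. Since the problem is convex and nearly invariant under translation, one might expect that allocation to become constant away from the edges.

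We prove that it becomes Nyquist sampling instead, provided that the spectrum fills the band and the autocorrelation function (ACF) is square integrable or follows Jakes' model. The optimum is discrete, its sampling rate tends to $2W$, and its spacings and powers tend to equality on average. Thus $2WT+o(T)$ suitably placed samples strictly outperform every other use of the same energy. Their advantage over constant power vanishes per unit time, but the two edges determine the structure of the optimum throughout the window. We also show that equal power on a fixed grid, although asymptotically optimal in MSE, is not the limit of the optimal allocations when the grid rate exceeds twice the Nyquist rate.

Earlier optimality results for equally-spaced, equal-power measurements of such signals concern cyclic models, such as pilot tones \cite{negi} and periodic bandlimited signals \cite{marvasti}. There, all sufficiently dense uniform patterns of a given total energy are tied, so the MSE selects no rate. Discreteness of optimizers is familiar from polynomial regression \cite{garza,karlin} and from the amplitude-constrained Gaussian channel \cite{smith}. For that channel, Abbott and Machta \cite{abbott} predicted that the density of mass points diverges as the interval grows, and the support has been studied by counting zeros \cite{dytso,heat}. Such counts use the variation-diminishing property of the Gaussian kernel, which bandlimited kernels lack. We borrow the optimality condition of design theory \cite{kw}, Smith's analyticity argument \cite{smith}, and the Sturm--Hurwitz principle that a spectral gap forces sign changes \cite{logan,eremenko}. That a spectral gap forces a minimum density of points is also known; see, e.g., \cite{bjorklund}. The main new step is the matching upper bound on the number of samples.

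Section~\ref{sec:problem} states the problem and the theorems. Section~\ref{sec:pre} develops the lemmas, Section~\ref{sec:proof} proves the theorems, and Section~\ref{sec:conclusion} lists the questions left open.

\section{Power Allocation Problem}
\label{sec:problem}
Let $x(t)$ be a zero-mean WSS process with integrable spectral density $S$ and ACF $R(\tau)=\int S(f)e^{2\pi if\tau}df$. We assume throughout that:
\begin{itemize}
\item[(A1)] $S>0$ almost everywhere on $[-W,W]$, and $S=0$ elsewhere;
\item[(A2)] either $R$ is square integrable, or $R(\tau)=R(0)J_0(2\pi W\tau)$.
\end{itemize}
The first alternative in (A2) is the hypothesis of \cite{bgt}. The second is Jakes' model, whose ACF is not square integrable.

An \emph{allocation} is a finite positive measure $\mu$, where $\mu(J)$ is the energy spent during the set of times $J$. The observer sees
\[
dy(t)=x(t)\,d\mu(t)+dz(t),
\]
where $z$ is white noise, uncorrelated with $x$, with $\mathbb{E}|dz|^2=\sigma^2d\mu$. An atom of mass $p$ at time $t$ is therefore a sample of $x(t)$ with noise variance $\sigma^2/p$, as in \cite{bgt}. A density corresponds to continuous observation with time-varying power.

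We treat two settings together by means of a reference measure $\lambda$ of mass $T$:
\begin{itemize}
\item in \emph{continuous time}, $\lambda$ is Lebesgue measure on $[0,T]$;
\item on a \emph{grid}, $\lambda=T_s\sum_{j=0}^{n-1}\delta_{jT_s}$, where $T=nT_s$ and $1/T_s\geq 2W$.
\end{itemize}
An allocation is feasible if it is supported on $\supp\lambda$ and has mass $PT$, where $P>0$. We may also impose the \emph{peak constraint} $\mu\leq P_{\max}\lambda$ with $P_{\max}>P$, and we write $P_{\max}=\infty$ when it is absent. The objective is
\[
\mathcal{E}(\mu)=\frac1T\int\mathbb{E}|x(t)-\hat x(t)|^2\,d\lambda(t),
\]
where $\hat x(t)$ is the best linear estimate from all the observations. Equal power allocation is $\mu=P\lambda$. All limits are taken as $T\to\infty$ with $S$, $\sigma^2$, $P$, $P_{\max}$ and $T_s$ fixed.

The optimal allocation exists and is unique in every case (Lemma~\ref{lem:opt}). Our main result describes it when energy is the only constraint.

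\begin{theorem}
\label{th:main}
Assume (A1) and (A2), continuous time, and no peak constraint. For every $T$ the optimal allocation is a finite sum $\sum_{j=1}^{N}p_j\delta_{t_j}$ with $t_1<\dots<t_N$ and $p_j>0$. It satisfies $N=2WT+o(T)$ and
\[
\frac1N\sum_{j=1}^{N}\left|p_j-\frac{P}{2W}\right|\to0,
\qquad
\frac1N\sum_{j=1}^{N-1}\left|t_{j+1}-t_j-\frac1{2W}\right|\to0 .
\]
\end{theorem}

A peak constraint widens the samples into pulses without changing their rate.

\begin{theorem}
\label{th:peak}
Assume (A1) and (A2), continuous time, and $P_{\max}<\infty$. Let $d=P/P_{\max}$. For every $T$ the optimal power alternates between $P_{\max}$ and $0$ on finitely many intervals. There are $2WT+o(T)$ maximal intervals of each kind, and their lengths $\ell_j^{\rm on}$ and $\ell_j^{\rm off}$ satisfy
\[
\sum_j\left|\ell_j^{\rm on}-\frac{d}{2W}\right|+\sum_j\left|\ell_j^{\rm off}-\frac{1-d}{2W}\right|=o(T).
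\]
\end{theorem}

In the setting of \cite{bgt} there is a threshold at twice the Nyquist rate.

\begin{theorem}
\label{th:grid}
Assume (A1) and (A2). Let $p_0,\dots,p_{n-1}$ be the optimal energies on a grid, with or without a peak constraint.
\begin{itemize}
\item[(a)] If $2W\leq1/T_s<4W$, then $\frac1n\sum_j|p_j-PT_s|\to0$.
\item[(b)] If $1/T_s>4W$, then at most $(4WT_s+o(1))n$ samples satisfy $0<p_j<P_{\max}T_s$. Consequently $\liminf\frac1n\sum_j|p_j-PT_s|>0$.
\end{itemize}
\end{theorem}

All three theorems concern a \emph{switching function} $g$, whose sign determines where energy is spent. We show that optimality forces $g$ to have at least $4W$ zeros per unit time, except on the coarse grids of rate at most $4W$. A function with the bandwidth of $g$ can exceed this density on a long interval, but only by becoming very small there and just outside it. We rule this out by showing that $g$ stays away from zero at a point near each edge.

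\section{Prerequisites}
\label{sec:pre}
Rescale time and energy so that $2W=1$ and $\sigma^2=1$; on a grid, $T_s\leq1$. Let $\Lambda$ be the extension of $\lambda$ to the whole line, that is, Lebesgue measure or $T_s\sum_{j\in\mathbb{Z}}\delta_{jT_s}$. In both cases Parseval's identity gives
\begin{equation}
\label{eq:parseval}
\int\left|\int_{-1/2}^{1/2}w(f)e^{2\pi if(t-s)}df\right|^2d\Lambda(s)=\int_{-1/2}^{1/2}|w|^2df
\qquad(t\in\R).
\end{equation}
We write $\hat\kappa(\xi)=\int\kappa(t)e^{-2\pi i\xi t}dt$ and $\sinc t=\sin(\pi t)/(\pi t)$. The norm $\|\cdot\|_1$ is that of $L^1(\R)$, and $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm.

In $L^2[-\frac12,\frac12]$, with inner product $u^*v$, put $v_t(f)=\sqrt{S(f)}e^{-2\pi ift}$. Then $v_t^*v_s=R(t-s)$. Define
\[
A_\mu=\int v_tv_t^*\,d\mu(t),\qquad G=(I+A_\mu)^{-1},\qquad B=A_\lambda .
\]
The estimate $\int\bar w\,dy$ of $x(t)$ has error $\|v_t-\int w(s)v_s\,d\mu(s)\|^2+\int|w|^2d\mu$. The minimum of this expression over $w$ is $v_t^*Gv_t$. Hence
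\[
T\mathcal{E}(\mu)=\trace[GB].
\]
Adding energy at time $t$ decreases this trace at the rate
\[
\psi(t)=v_t^*GBGv_t=\int|v_t^*Gv_s|^2d\lambda(s).
\]

\subsection{The Optimal Allocation Has an Entire Switching Function}

\begin{lemma}
\label{lem:opt}
There is a unique optimal allocation $\mu$. It maximizes $\int\psi\,d\mu'$ over feasible $\mu'$, where $\psi$ is computed at $\mu$. There is a constant $c>0$ such that $g=c-\psi$ has the following properties.
\begin{itemize}
\item[(i)] $\mu=0$ on $\{g>0\}$. If $P_{\max}<\infty$, then $\mu=P_{\max}\lambda$ on $\{g<0\}$. Otherwise $g\geq0$ on $\supp\lambda$.
\item[(ii)] $g$ extends to an entire function, not identically zero, with $|g(z)|\leq 2TR(0)^2e^{2\pi|\Imag z|}$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
The feasible set is convex and weakly compact. The objective is weakly continuous because $t\mapsto v_tv_t^*$ is continuous in trace norm. So a minimizer exists.

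Along a signed measure $\mu'$ on $\supp\lambda$, the first two derivatives of $\trace[GB]$ are
\[
-\int\psi\,d\mu'\qquad\text{and}\qquad 2\int\|G^{1/2}A_{\mu'}Gv_s\|^2d\lambda(s).
\]
Let $V$ be the closed span of $\{v_s:s\in\supp\lambda\}$. Then $GV=V$, and $A_{\mu'}$ vanishes on $V^\perp$. The second derivative can therefore vanish only if $A_{\mu'}=0$. This operator has kernel $\sqrt{S(f)S(f')}\,\widehat{\mu'}(f-f')$, and $\widehat{\mu'}$ is entire, so $A_{\mu'}=0$ forces $\mu'=0$. This proves strict convexity and uniqueness. The first derivative gives the maximization property.

If $P_{\max}=\infty$, let $c$ be the maximum of $\psi$ on $\supp\lambda$. Otherwise choose $c$ with $\lambda\{\psi>c\}\leq PT/P_{\max}\leq\lambda\{\psi\geq c\}$. The maximization property gives (i). In both cases $c$ lies between the extreme values of $\psi$ on $\supp\lambda$, and these are positive because $v_t^*Gv_t>0$.

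The entire extension of $\psi$ is $v_{\bar z}^*GBGv_z$. We have $\|v_z\|^2\leq R(0)e^{2\pi|\Imag z|}$ and $\|GBG\|\leq\trace B=TR(0)$, which give the bound in (ii). Finally, $v_t\to0$ weakly as $t\to\infty$ and $GBG$ is compact, so $g(t)\to c\neq0$.
\end{IEEEproof}

\subsection{The Optimal Allocation Has an Approximate Spectral Gap}
Let $D$ denote the function $1/(1+PS)$, and also the operator of multiplication by it. Define
\[
e_*=\int SD\,df,\qquad c_*=\int S^2D^2df,\qquad k(\tau)=\left|\int SD\,e^{2\pi if\tau}df\right|^2 ,
\]
and put $\psi_0(t)=v_t^*DBDv_t=(k*\lambda)(t)$. The function $k$ is even and nonnegative. By \eqref{eq:parseval}, $k*\Lambda=c_*$ everywhere, so $0\leq\psi_0\leq c_*$.

\begin{lemma}
\label{lem:identity}
Every feasible allocation satisfies
\begin{equation}
\label{eq:identity}
T\big(\mathcal{E}(\mu)-e_*\big)=\int(c_*-\psi_0)\,d\mu+\big\|G^{-1/2}(G-D)B^{1/2}\big\|_{\HS}^2 .
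\end{equation}
\end{lemma}
\begin{IEEEproof}
The squared norm equals
\[
\trace\big[B\big(G-2D+D(I+A_\mu)D\big)\big]=T\mathcal{E}(\mu)-T\int S(2D-D^2)\,df+\int\psi_0\,d\mu .
\]
Since $D-D^2=PSD^2$, we have $T\int S(2D-D^2)\,df=Te_*+PTc_*$. The mass of $\mu$ is $PT$, and \eqref{eq:identity} follows.
\end{IEEEproof}

Thus $\mathcal{E}(\mu)\geq e_*$ for every $T$. Let $\eta=T(\mathcal{E}(P\lambda)-e_*)$ be the total excess error of equal power. The first assertion of the next lemma, combined with Lemma~\ref{lem:identity}, recovers the conclusion of \cite{bgt} in our setting.

\begin{lemma}
\label{lem:eta}
We have $\eta=o(T)$. For Jakes' model, $\eta=O(T^{1/3})$.
\end{lemma}
\begin{IEEEproof}
Let $\Gamma$ be the frequency domain: $\R$ in continuous time, and the circle $\R/T_s^{-1}\mathbb{Z}$ on a grid. Suppose $t\in\supp\lambda$ is farther than $L\geq1$ from both edges. Then $x(t)$ can be estimated by any filter whose impulse response is supported in $[-L,L]$. Under equal power, a filter with frequency response $H$ has error
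\begin{equation}
\label{eq:filter}
\int_\Gamma\Big(S|1-H|^2+\frac{|H|^2}{P}\Big)df=e_*+\int_\Gamma\Big(S+\frac1P\Big)|H-H_0|^2df ,
\end{equation}
where $H_0=PS/(1+PS)$. Let $K_L(f)$ be the multiple of $\sinc^4(Lf/2)$ with integral one. Convolving a frequency response with $K_L$ confines its impulse response to $[-L,L]$.

Take $H=H_0*K_L$. These responses are bounded by one and tend to $H_0$ in $L^2(\Gamma)$. As $S$ is integrable, the last integral in \eqref{eq:filter} tends to zero as $L\to\infty$. The error at the remaining times is at most $R(0)$, so $\eta=o(T)$.

For Jakes' model, $S$ is a multiple of $(\frac14-f^2)^{-1/2}$. Thus $H_0$ is H\"older continuous of order $\frac12$ on the band and equals one at its ends. Let $H_1$ agree with $H_0$ on the band and equal $(1-u/\delta)_+$ at distance $u$ from the band in $\Gamma$, where $\delta\leq1$. Its modulus of continuity at $u$ is $O(\sqrt u+u/\delta)$, and its support has bounded measure. Since $\int|f|K_L(f)\,df=O(1/L)$, the response $H=H_1*K_L$ differs from $H_1$ by $O(L^{-1/2}+(\delta L)^{-1})$, both uniformly and in $L^2(\Gamma)$. The last integral in \eqref{eq:filter} is then $O(L^{-1}+(\delta L)^{-2}+\delta)$. With $\delta=L^{-2/3}$ this is $O(L^{-2/3})$, and integration over the window gives $\eta=O(T^{1/3})$.
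\end{IEEEproof}

From now on $\mu$ is the optimal allocation and
\[
\nu=\mu-P\lambda .
\]
Each term on the right of \eqref{eq:identity} is at most $\eta$. Applying \eqref{eq:identity} to $P\lambda$ also gives
\begin{equation}
\label{eq:leak}
\int\psi_0\,d(\Lambda-\lambda)=\int(c_*-\psi_0)\,d\lambda\leq\eta/P .
\end{equation}
The next lemma says that $\nu$ has little content at frequencies below the Nyquist rate.

\begin{lemma}
\label{lem:gap}
Let $\kappa$ be a fixed continuous integrable function with $\hat\kappa=0$ outside $[-1,1]$. Then $\|\kappa*\nu\|_1=o(T)$. Moreover, with $I_m=[\frac m2,\frac{m+1}2)$ and an absolute constant $C$,
\begin{equation}
\label{eq:cells}
\sum_{m\in\mathbb{Z}}\sup_{I_m}|\kappa*\nu|\leq C\|\kappa*\nu\|_1 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Since $G^{-1}(D-G)=(A_\mu-PS)D$, we have
\[
(k*\mu)(s)-Pc_*=\big(G^{-1/2}Dv_s\big)^*\,G^{-1/2}(D-G)v_s .
\]
The first vector has squared norm at most $R(0)+(k*\mu)(s)$, whose $\lambda$-integral is at most $(R(0)+Pc_*)T$. The squared norm of the second has $\lambda$-integral at most $\eta$, by \eqref{eq:identity}. The Cauchy--Schwarz inequality gives
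\[
\int|k*\mu-Pc_*|\,d\lambda=O(\sqrt{T\eta}).
\]
Outside the window, $\int k*\mu\,d(\Lambda-\lambda)=\int(c_*-\psi_0)\,d\mu\leq\eta$. Combining these bounds with \eqref{eq:leak} and $k*\nu=k*\mu-P\psi_0$ yields
\begin{equation}
\label{eq:knu}
\int|k*\nu|\,d\Lambda=O(\sqrt{T\eta})=o(T).
\end{equation}
The left side is the total variation of $(k\Lambda)*\nu$, where $k\Lambda$ is the finite measure with density $k$ with respect to $\Lambda$.

The function $\hat k(\xi)=\int(SD)(f)\,(SD)(f-\xi)\,df$ is continuous, nonnegative and supported in $[-1,1]$. By (A1) it is positive on $(-1,1)$. The Fourier transform of $k\Lambda$ is $\hat k$ or its periodization, so it too is positive on $(-1,1)$. Convolving $k\Lambda$ with a Gaussian, we obtain $\phi\in L^1(\R)$ with $\hat\phi>0$ on $(-1,1)$ and $\|\phi*\nu\|_1=o(T)$.

Wiener's lemma \cite[Ch.~VIII]{katznelson} states that if $\hat\kappa$ has compact support on which $\hat\phi$ does not vanish, then $\kappa=\phi_1*\phi$ for some $\phi_1\in L^1(\R)$. This proves the first claim when $\supp\hat\kappa\subset(-1,1)$. In general, the functions $\theta\kappa(\theta t)$ with $0<\theta<1$ have this property and tend to $\kappa$ in $L^1$ as $\theta\uparrow1$. The claim follows because $\nu$ has total variation at most $2PT$.

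For \eqref{eq:cells}, write $\kappa*\nu=\phi_2*\kappa*\nu$, where $\phi_2$ is a Schwartz function with $\hat\phi_2=1$ on $[-1,1]$. Then use the fact that $\sum_m\sup_{t\in I_m}|\phi_2(t-s)|$ is bounded in $s$.
\end{IEEEproof}

\subsection{The Switching Function Is Not Small Near the Edges}

\begin{lemma}
\label{lem:edge}
There is $\rho_0=o(T)$ such that, for large $T$, each of the intervals $[-\rho_0,0]$ and $[T,T+\rho_0]$ contains a point at which $g\geq c_*/4$.
\end{lemma}
\begin{IEEEproof}
Let $\lambda'$ be the restriction of $\Lambda$ to $[-T,2T)$. Put $B'=A_{\lambda'}$ and $Q=(G-D)B^{1/2}$. As $G\preceq I$, \eqref{eq:identity} gives $\|Q\|_{\HS}^2\leq\eta$. We have $\sqrt{\psi(t)}=\|B^{1/2}Gv_t\|$ and $\sqrt{\psi_0(t)}=\|B^{1/2}Dv_t\|$, so
\begin{equation}
\label{eq:close}
\int\big(\sqrt\psi-\sqrt{\psi_0}\big)^2d\lambda'\leq\trace[B'QQ^*]=:\eta' .
\end{equation}
We claim that $\eta'=o(T)$. This is where (A2) is used.

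For Jakes' model, $|R(\tau)|=O((1+|\tau|)^{-1/2})$. The operator $B'$ has the same norm as the operator with kernel $R(t-s)$ on $L^2(\lambda')$, and that norm is $O(\sqrt T)$ by Schur's test. Hence $\eta'\leq\|B'\|\eta=O(T^{5/6})$.

If $R$ is square integrable, so is $S$. Split $v_t$ into its restrictions to $\{S\leq K\}$ and $\{S>K\}$. Let $B_1$ and $B_2$ be formed from these parts as $B'$ is formed from $v_t$. Then $B'\preceq2B_1+2B_2$, and \eqref{eq:parseval} gives
\[
\|B_1\|\leq K,\qquad\|B_2\|_{\HS}^2\leq3T\int_{S>K}S^2df .
\]
Since $G^2\preceq G$ and $D^2\preceq D$, we also have $Q^*Q\preceq2B^{1/2}GB^{1/2}+2B^{1/2}DB^{1/2}$. Here $\|B^{1/2}DB^{1/2}\|_{\HS}^2=\int\psi_0\,d\lambda\leq c_*T$. By the maximization property in Lemma~\ref{lem:opt},
\[
\|B^{1/2}GB^{1/2}\|_{\HS}^2=\int\psi\,d\lambda\leq\frac1P\int\psi\,d\mu=\frac1P\trace[B(G-G^2)]\leq\frac{TR(0)}P .
\]
Therefore $\|QQ^*\|_{\HS}=\|Q^*Q\|_{\HS}=O(\sqrt T)$, and
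\[
\eta'\leq2K\eta+O(T)\Big(\int_{S>K}S^2df\Big)^{1/2},
\]
with an implied constant independent of $K$. Dividing by $T$, letting $T\to\infty$ and then $K\to\infty$ proves the claim.

By \eqref{eq:leak} and \eqref{eq:close}, $\psi\geq c_*/2$ outside a set of $\lambda$-measure $o(T)$. By Lemma~\ref{lem:opt}(i), $\psi\leq c$ on a set of $\lambda$-measure at least $(1-P/P_{\max})T$. Hence $c\geq c_*/2$ for large $T$. The same two inequalities give $\int\psi\,d(\lambda'-\lambda)\leq2\eta'+2\eta/P$. Take $\rho_0=C(1+\eta+\eta')$ with $C$ a sufficiently large constant. Each of the two intervals then contains a point with $\psi\leq c_*/4$, and $g\geq c_*/4$ there.
\end{IEEEproof}

\subsection{A Spectral Gap Forces Zeros}
The classical proof of the Sturm--Hurwitz theorem tests a function against a trigonometric polynomial with the same signs; see \cite{eremenko}. We localize that proof so that it applies to the approximate gap of Lemma~\ref{lem:gap}. Zeros are always counted with multiplicity.

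\begin{lemma}
\label{lem:lower}
In continuous time, or on a grid with $T_s<1/2$, there is $\rho_1=o(T)$ such that every interval $J\subset[0,T]$ contains at least $2|J|-\rho_1$ zeros of $g$.
\end{lemma}
\begin{IEEEproof}
Let $\beta=\min(P,P_{\max}-P)$. By Lemma~\ref{lem:opt}(i),
\begin{equation}
\label{eq:sign}
g\nu\leq0,\qquad\text{and}\qquad|\nu|\geq\beta\lambda\ \text{ on }\{g\neq0\}.
\end{equation}
Fix $0<\delta<1/3$ and $L\geq1/\delta$. Put $m=\lfloor\delta L\rfloor$ and $\alpha=2\pi(1-2\delta)$. Call an interval $U=(a,a+L)\subset[0,T]$ \emph{sparse} if the zeros $z_1,\dots,z_l$ of $g$ in $U$ number $l\leq2(1-3\delta)L$. For such an interval define
\[
q(t)=C_U\sin^{2m}\frac{\pi(t-a)}L\,\prod_{j=1}^l\sin\frac{\pi(t-z_j)}L .
\]
This function has exponential type at most $\alpha$, its zeros in $U$ are those of $g$, and $|q|$ has period $L$. Choose the real constant $C_U$ so that $\max_\R|q|=1$ and $qg\geq0$ on $U$. The inequalities of Bernstein and of Duffin and Schaeffer \cite[Ch.~11]{boas} give, on $\R$,
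\[
|q^{(2m)}|\leq\alpha^{2m},\qquad(q')^2+\alpha^2q^2\leq\alpha^2 .
\]

Take $t_*\in U$ with $|q(t_*)|=1$. The second inequality implies $|q(t)|\geq\cos\alpha(t-t_*)\geq\sin\pi\delta$ for $|t-t_*|\leq1/4$. This interval lies in $U$, because $q$ vanishes at the ends of $U$. Its $\lambda$-measure is at least $1/4$. With $u=q\mathbf{1}_U$, \eqref{eq:sign} therefore gives
\begin{equation}
\label{eq:testlow}
\left|\int u\,d\nu\right|\geq\frac\beta4\sin\pi\delta .
\end{equation}

For an upper bound, fix an even Schwartz function $\kappa$ with $\supp\hat\kappa\subset(-1,1)$ and $\hat\kappa=1$ on $[-1+\delta,1-\delta]$. Define the even function $\omega$ by $\hat\omega(\xi)=(1-\hat\kappa(\xi))(2\pi i\xi)^{-2m}$. Then
\[
\|\omega\|_1\leq C\big(\|\hat\omega\|_2+\|\hat\omega'\|_2\big)\leq C_\delta\,m\,\big(2\pi(1-\delta)\big)^{-2m}.
\]
Since $q$ vanishes to order $2m$ at both ends of $U$, we have $u^{(2m)}=q^{(2m)}\mathbf{1}_U$ as distributions. Hence $u=\kappa*u+\omega*u^{(2m)}$, and
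\begin{equation}
\label{eq:testup}
\left|\int u\,d\nu\right|\leq\int_U|\kappa*\nu|\,dt+\alpha^{2m}\int_U|\omega*\nu|\,dt .
\end{equation}

Sum \eqref{eq:testlow} and \eqref{eq:testup} over the sparse intervals of the form $(jL,(j+1)L)$. Their total length is at most
\[
\frac{4L}{\beta\sin\pi\delta}\left(\|\kappa*\nu\|_1+2PT\,C_\delta\,m\Big(\frac{1-2\delta}{1-\delta}\Big)^{2m}\right).
\]
For a sufficiently large fixed $L$, Lemma~\ref{lem:gap} bounds this by $\delta T+o(T)$. Every $J\subset[0,T]$ then contains at least
\[
2(1-3\delta)\big(|J|-2L-\delta T-o(T)\big)\geq2|J|-8\delta T-o(T)
\]
zeros, uniformly in $J$. Since $\delta$ is arbitrary, the lemma follows.
\end{IEEEproof}

\subsection{One Value Near an Edge Excludes Extra Zeros}
The last lemma converts a lower bound on the density of zeros into an upper bound. It does not involve the estimation problem.

\begin{lemma}
\label{lem:upper}
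Let $g$ be entire with $|g(z)|\leq Me^{2\pi|\Imag z|}$, where $M>0$, and let $0<\rho\leq T$. Suppose that
\begin{itemize}
\item[(i)] $|g(x_0)|\geq Me^{-\rho}$ for some $x_0\in[-\rho,0]$;
\item[(ii)] every interval $J\subset[0,T]$ contains at least $2|J|-\rho$ zeros of $g$.
\end{itemize}
Then $g$ has at most $T+C\sqrt{\rho T}$ zeros in $[0,T/2]$, where $C$ is an absolute constant.
\end{lemma}
\begin{IEEEproof}
Put $a=-3\rho$, $b=T+3\rho$ and $\Omega=\mathbb{C}\setminus\big((-\infty,a]\cup[b,\infty)\big)$. The function $\zeta(z)=\sqrt{(z-a)/(b-z)}$ maps $\Omega$ conformally onto the right half-plane. The Green function of $\Omega$ with pole at $x\in(a,b)$ is therefore
\[
\mathcal{G}(z,x)=\log\left|\frac{\zeta(z)+\zeta(x)}{\zeta(z)-\zeta(x)}\right| .
\]
Let $z_1,\dots,z_l$ be the zeros of $g$ in $[0,T]$, and consider
\[
F(z)=\log\frac{|g(z)|}M-2\pi|\Imag z|+\sum_{j=1}^l\mathcal{G}(z,z_j)-2\int_a^b\mathcal{G}(z,x)\,dx .
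\]
In $\Omega$, the distributional Laplacians of the second and fourth terms are $-4\pi$ and $4\pi$ times length measure on $(a,b)$, so they cancel. The poles of the third term are cancelled by zeros of $g$. Hence $F$ is subharmonic in $\Omega$. Also $F\leq\sum_j\mathcal{G}(\cdot,z_j)$, and this sum tends to zero at the boundary of $\Omega$ and at infinity. By the maximum principle, $F\leq0$.

On the circle $|z-x_0|=\rho$, the function $\log(|g|/M)$ is at most $2\pi\rho$, and by (i) its mean is at least $-\rho$. The top quarter of the circle therefore contains a point $w$ with $\log(|g(w)|/M)\geq-(4+6\pi)\rho$. Write $\gamma(x)=\mathcal{G}(w,x)$. The inequality $F(w)\leq0$ gives
\begin{equation}
\label{eq:green}
\sum_{j=1}^l\gamma(z_j)-2\int_a^b\gamma(x)\,dx\leq30\rho .
\end{equation}

We next estimate $\gamma$. We have $\operatorname{Re}(w-a)\in[\rho,4\rho]$, $\operatorname{Re}(b-w)\in[T+2\rho,T+5\rho]$ and $\Imag w\in[\rho/2,\rho]$. Thus $\zeta(w)=re^{i\theta}$, where $\frac1{20}\leq\theta\leq\frac\pi4$ and $r$ is within absolute constant factors of $\sqrt{\rho/T}$. Explicitly,
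\[
\gamma(x)=\artanh\frac{2r\zeta(x)\cos\theta}{r^2+\zeta(x)^2}.
\]
As $\zeta$ increases on $(a,b)$, the function $\gamma$ is unimodal. It is bounded by the absolute constant $\gamma_1=\artanh\cos\frac1{20}$. On $[0,T/2]$ we have $3\rho/(4T)\leq\zeta(x)^2\leq1$. Hence $\gamma\geq\gamma_0$ there, where $\gamma_0$ is a positive absolute constant times $\sqrt{\rho/T}$.

For an interval $J\subset[0,T]$, let $X(J)$ be the number of zeros in $J$ minus $2|J|$. The sets $J_s=\{x\in[0,T]:\gamma(x)>s\}$ are intervals, so $X(J_s)\geq-\rho$ by (ii). For $s<\gamma_0$, the set $J_s$ is the disjoint union of $[0,T/2]$ and an interval, so $X(J_s)\geq X([0,T/2])-\rho$. Therefore
\[
\sum_{j=1}^l\gamma(z_j)-2\int_0^T\gamma(x)\,dx=\int_0^{\gamma_1}X(J_s)\,ds\geq\gamma_0X([0,T/2])-\gamma_1\rho .
\]
The set $(a,b)\setminus[0,T]$ has length $6\rho$. Comparison with \eqref{eq:green} now gives $\gamma_0X([0,T/2])\leq(30+13\gamma_1)\rho$, which is the assertion.
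\end{IEEEproof}

\section{Convergence of the Optimal Allocation to Nyquist Sampling}
\label{sec:proof}
Consider continuous time, or a grid with $T_s<1/2$. By Lemmas~\ref{lem:opt}, \ref{lem:edge} and \ref{lem:lower}, both $g(z)$ and $g(T-z)$ satisfy the hypotheses of Lemma~\ref{lem:upper} for large $T$, with
\[
M=2TR(0)^2,\qquad\rho=\max\{\rho_0,\rho_1,\log(4M/c_*)\}=o(T).
\]
The number $Z$ of zeros of $g$ in $[0,T]$ therefore satisfies
\begin{equation}
\label{eq:Z}
Z\leq2T+O(\sqrt{\rho T})=2T+o(T).
\end{equation}
It remains to show that an allocation with a spectral gap and so few switching points must be nearly periodic. The test functions used for this are bandlimited counterparts of the extremal polynomials in the Chebyshev--Markov moment inequalities \cite{karlin}.

\begin{IEEEproof}[Proof (Theorem~\ref{th:main})]
By Lemma~\ref{lem:opt}, $\mu$ is supported on the finitely many zeros of $g$ in $[0,T]$, and $g\geq0$ on this interval. Interior zeros have even multiplicity, so $2N-2\leq Z$. By \eqref{eq:Z},
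\begin{equation}
\label{eq:N}
N\leq T+o(T).
\end{equation}

Apply Lemma~\ref{lem:gap} with $\kappa=\sinc^2$. Put $\epsilon_m=\sup_{I_m}|\kappa*\nu|$ and $\Delta=\sum_m\epsilon_m=o(T)$. Since $\kappa*\lambda\leq1$, we have $\kappa*\mu\leq P+\epsilon_m$ on $I_m$. In particular,
\begin{equation}
\label{eq:atom}
p_j+\sum_{l\neq j}p_l\,\kappa(t_j-t_l)\leq P+\epsilon_m\qquad(t_j\in I_m).
\end{equation}
Also $\kappa\geq1/3$ on $[-\frac12,\frac12]$, so $\mu(I_m)\leq3(P+\epsilon_m)$. If $I_m$ contains an atom with $p_j>P$, then \eqref{eq:atom} for that atom gives $\sum_{t_l\in I_m}(p_l-P)_+\leq3\epsilon_m$. Hence $\sum_j(p_j-P)_+\leq3\Delta$. Using $\sum_jp_j=PT$, we obtain
\begin{equation}
\label{eq:powers}
0\leq\sum_j|p_j-P|=2\sum_j(p_j-P)_++P(N-T)\leq6\Delta+P(N-T).
\end{equation}
Together with \eqref{eq:N}, this proves $N=T+o(T)$ and $\sum_j|p_j-P|=o(T)$.

For the spacings $d_j=t_{j+1}-t_j$, fix $0<\delta<1$. Choose $0<\epsilon<P$ with
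\[
(P-\epsilon)\big(1+\kappa(1-\delta)\big)>P+\epsilon .
\]
All but $o(T)$ atoms have mass at least $P-\epsilon$. The cells $I_m$ with $\epsilon_m>\epsilon$ carry total mass at most $3(P/\epsilon+1)\Delta$, so they contain only $o(T)$ such atoms. Thus, for all but $o(T)$ indices $j$, we have $p_j,p_{j+1}\geq P-\epsilon$ and $t_j$ lies in a cell with $\epsilon_m\leq\epsilon$. For these indices \eqref{eq:atom} gives $\kappa(d_j)<\kappa(1-\delta)$. As $\kappa$ decreases on $[0,1]$, it follows that $d_j>1-\delta$.

Since $\delta$ is arbitrary, $\sum_j(1-d_j)_+=o(T)$. Finally, $\sum_jd_j\leq T$, so
\[
\sum_j|d_j-1|=2\sum_j(1-d_j)_++\sum_jd_j-(N-1)=o(T).
\]
Restoring the units gives the theorem.
\end{IEEEproof}

\begin{IEEEproof}[Proof (Theorem~\ref{th:peak})]
By Lemma~\ref{lem:opt}, the power is $P_{\max}$ where $g<0$ and zero where $g>0$. The maximal on-intervals and off-intervals alternate and are separated by zeros of $g$. By \eqref{eq:Z}, there are at most $T+o(T)$ of each kind.

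Let $\varphi$ equal one on the on-intervals, zero on the off-intervals, and $d$ outside $[0,T]$. Then $\nu$ has density $P_{\max}(\varphi-d)$. Let $\chi$ be the indicator of $\mathbb{Z}+[-\frac d2,\frac d2]$, and put
\[
\kappa(t)=\frac{\cos2\pi t-\cos\pi d}{d^2/4-t^2}.
\]
This even function is integrable and entire of exponential type $2\pi$, so $\hat\kappa=0$ outside $(-1,1)$. Since $\chi-d$ has period one and mean zero, $\int\kappa(\chi-d)\,dt=0$. Hence
\begin{equation}
\label{eq:pulse}
(\kappa*\nu)(s)=P_{\max}\int\kappa(t)\big(\varphi(s+t)-\chi(t)\big)\,dt .
\end{equation}
The function $\kappa$ is positive where $\chi=0$. It is nonpositive on every pulse of $\chi$ except the central one. Therefore, if $[s-\frac d2,s+\frac d2]$ lies in an on-interval, the integrand in \eqref{eq:pulse} is nonnegative almost everywhere.

Fix $0<\delta<1-d$, and suppose that this on-interval has length $\ell\geq d+2\delta$. It then extends at least $\delta$ beyond one end of $[s-\frac d2,s+\frac d2]$, so
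\[
(\kappa*\nu)(s)\geq P_{\max}\int_{d/2}^{d/2+\delta}\kappa(t)\,dt>0 .
\]
The on-interval contains a set of such points $s$ of measure $\ell-d$. By Lemma~\ref{lem:gap}, the sum of $\ell-d$ over all on-intervals of length at least $d+2\delta$ is $o(T)$. Each other on-interval contributes at most $2\delta$ to $\sum_j(\ell_j^{\rm on}-d)_+$. Since $\delta$ is arbitrary, this sum is $o(T)$.

Let $N$ be the number of on-intervals. Their total length is $dT$, so
\[
0\leq\sum_j|\ell_j^{\rm on}-d|=2\sum_j(\ell_j^{\rm on}-d)_++d(N-T).
\]
As $N\leq T+o(T)$, we get $N=T+o(T)$ and $\sum_j|\ell_j^{\rm on}-d|=o(T)$. The same argument, with $1-\varphi$, $1-d$ and $-\nu$ in place of $\varphi$, $d$ and $\nu$, handles the off-intervals.
\end{IEEEproof}

\begin{IEEEproof}[Proof (Theorem~\ref{th:grid})]
In part (a), $1/2<T_s\leq1$. For small $\epsilon>0$, the function $\kappa(t)=\sinc(t/T_s)\sinc^2(\epsilon t)$ satisfies the hypothesis of Lemma~\ref{lem:gap}. It equals one at the origin and vanishes at the other grid points, so $(\kappa*\nu)(jT_s)=p_j-PT_s$. Each cell $I_m$ contains at most one grid point, and \eqref{eq:cells} gives $\sum_j|p_j-PT_s|=o(T)$.

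In part (b), $T_s<1/2$. By Lemma~\ref{lem:opt}(i), $0<p_j<P_{\max}T_s$ implies $g(jT_s)=0$. By \eqref{eq:Z}, this happens for at most $2T+o(T)=(2T_s+o(1))n$ indices, which is $(4WT_s+o(1))n$ in the original units. Every other index has $|p_j-PT_s|\geq T_s\min(P,P_{\max}-P)$.
\end{IEEEproof}

\emph{Convergence:}
For a flat spectrum, the proof of Theorem~\ref{th:main} gives a rate. Let $S=S_0$ on the band. The eigenvalues $b_j$ of $B/S_0$ lie in $[0,1]$, with $\sum_jb_j=T$ and
\[
\sum_jb_j^2=\int_0^T\!\!\int_0^T\sinc^2(t-s)\,ds\,dt=T-O(\log T).
\]
Hence
\[
\eta=\sum_j\Big(\frac{S_0b_j}{1+PS_0b_j}-\frac{S_0b_j}{1+PS_0}\Big)\leq PS_0^2\sum_jb_j(1-b_j)=O(\log T).
\]
Also $\eta'\leq S_0\eta$, so $\rho_0=O(\log T)$. Here $k$ is a multiple of $\kappa=\sinc^2$, so \eqref{eq:cells} and \eqref{eq:knu} give $\Delta=O(\sqrt{T\log T})$.

For any interval $J\subset[0,T]$ we have $\int_J\kappa*\mu\,dt\geq P|J|-O(\log T)-\Delta$. The atoms outside $J$ contribute $O(\log T+\Delta)$ to this integral, because $\mu(I_m)\leq3(P+\epsilon_m)$ and $\kappa(t)=O(t^{-2})$. Thus $\mu(J)\geq P|J|-O(\sqrt{T\log T})$. The interval $J$ contains at least $(\mu(J)-3\Delta)/P$ atoms, and each interior atom is a zero of multiplicity at least two. We may therefore take $\rho=O(\sqrt{T\log T})$ in \eqref{eq:Z}. With \eqref{eq:powers}, and in the original units, this yields
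\[
|N-2WT|=O\big(T^{3/4}(\log T)^{1/4}\big),\qquad
\sum_j\Big|p_j-\frac P{2W}\Big|=O\big(T^{3/4}(\log T)^{1/4}\big).
\]
We do not claim that this exponent is sharp.

\section{Conclusion}
\label{sec:conclusion}
Consider a WSS process whose spectrum fills $[-W,W]$ and whose ACF is square integrable or follows Jakes' model. On a long window, minimizing the MSE under an energy budget alone produces isolated samples at the Nyquist rate, with spacings and powers that tend to equality on average. A peak constraint turns the samples into rectangular pulses. On a fixed grid meeting the Nyquist criterion, the optimal powers equalize below twice the Nyquist rate and fail to equalize above it. The grid of rate exactly $4W$, the true order of $N-2WT$, and spectra made of widely separated bands remain open.

\end{document}
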